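# The Volume of Approximate Proximal Sets of PLQ Functions at the Threshold of Prox-Boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the prox-parameter $r$ decreases to the threshold of prox-boundedness $\bar r$, the proximal subproblem may lose its coercivity. We ask how large its set of approximate solutions then becomes, and we answer the question for piecewise linear-quadratic (PLQ) functions, with no convexity or nondegeneracy assumption. For every prox-center and all but finitely many tolerances, the volume of this set is of exact order $(r-\bar r)^{-\alpha/2}|\log(r-\bar r)|^\beta$. The exponents are integers, found by counting dimensions of faces. This gives the blow-up rate of the soft Moreau envelope, in which an integral replaces the infimum. We also classify the pairs of sets that occur as the domains of the Moreau envelope and the soft envelope at a positive threshold. The same method gives the exact order in Laplace's method for any quadratic function on a polytope.

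## 1 Introduction

The *Moreau envelope* [10] of a function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is
$$e_rf(x):=\inf_y\Big\{f(y)+\frac r2|y-x|^2\Big\}.$$
The *threshold of prox-boundedness* $\bar r$ is the infimum of those $r\ge0$ for which $e_rf$ is finite somewhere. For $r>\bar r$ the envelope is finite everywhere [16, Theorem 1.25]. Hare and Planiden [5] computed $\bar r$ for PLQ functions and studied the set $\operatorname{dom}e_{\bar r}f$ on which the envelope survives at the threshold. The boundary cases left open there can be decided by a theorem of Eaves [4]. Calculus rules for thresholds appear in [14].

These results concern the optimal value of the proximal subproblem. An inexact method, however, may return any element of the *approximate proximal set*
$$P^\varepsilon_rf(x):=\Big\{y: f(y)+\frac r2|y-x|^2\le e_rf(x)+\varepsilon\Big\}.$$
How large is this set as $r\downarrow\bar r$? Its volume also governs the *soft Moreau envelope*
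$$e^\tau_rf(x):=-\tau\log\int\exp\Big(-\frac1\tau\Big[f(y)+\frac r2|y-x|^2\Big]\Big)dy,\qquad\tau>0,$$
which underlies sampling-based proximal algorithms [11, 13, 17]. For PLQ functions the two envelopes have the same threshold, but they need not have the same domain there.

The answer depends on a comparison, face by face, between the number of directions in which the subproblem is constant and the codimension of the face. We obtain three results.

- Theorem 4.6, the main result, gives the order of $\operatorname{vol}P^\varepsilon_rf(x)$ as $\delta=r-\bar r\downarrow0$, whether or not $x\in\operatorname{dom}e_{\bar r}f$. It also gives
$$e^\tau_rf(x)=-\frac\kappa\delta-\frac{\tau\alpha}2\log\frac1\delta-\tau\beta\log\log\frac1\delta+O(1),$$
with explicit $\kappa\ge0$ and explicit integers $\alpha,\beta$.
- Theorem 4.2 identifies $\operatorname{dom}e^\tau_{\bar r}f$ when $\bar r>0$. For $n\le2$ it is the interior of the polyhedron $\operatorname{dom}e_{\bar r}f$. For $n\ge3$ it is that polyhedron with some boundary faces deleted, and every choice of faces occurs.
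- Theorem 4.1 gives the order of the volume as $\varepsilon\downarrow0$ for fixed $r>\bar r$.

The closest earlier work is the following. The function $\exp(-e^\tau_rf/\tau)$ is a rescaled solution of the heat equation at time $1/r$. Robinson and Rodríguez-Bernal [15] showed, for general nonnegative data, that such a solution stays finite on a convex set at its blow-up time. Strict copositivity is a known sufficient condition for the integrability of $e^{-q}$ on an orthant when $q$ is quadratic [18], and sublevel sets of finite volume for nonnegative forms are studied in [8]. Corollary 3.4 gives a necessary and sufficient condition for quadratics on any full-dimensional polyhedron.

Powers multiplied by logarithms are familiar from degenerate Laplace integrals. In general their exponents are found by resolution of singularities, or from a Newton polyhedron under a nondegeneracy hypothesis [1, 9]; see [7] for stratified sets of minimizers. To our knowledge, the formulas below for both exponents and the classification of the domains are new.

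Section 2 contains definitions and three basic examples. Section 3 treats one quadratic function on one polyhedron. Section 4 proves the results for PLQ functions. Section 5 works through further examples, and Section 6 lists some open questions.

## 2 Preliminaries

### 2.1 Notation

The domain of a function is the set on which it is finite. We write $\operatorname{rec}$, $\operatorname{aff}$ and $\operatorname{ri}$ for the recession cone, affine hull and relative interior. Faces are nonempty, and a polyhedron is a face of itself. A symmetric matrix $A$ is *copositive* on a cone $R$ if $d^\top Ad\ge0$ for all $d\in R$.

The letter $C$ denotes a positive constant that may change from line to line. We write $u\lesssim v$ for $u\le Cv$, and $u\asymp v$ for $u\lesssim v\lesssim u$. Pairs of integers are ordered lexicographically. This is the order of growth, as $\rho\to\infty$, of the functions
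$$\Lambda_{a,b}(\rho):=\rho^a(\log\rho)^b.$$

### 2.2 Definitions

Throughout, $f$ is a proper PLQ function. That is, $\operatorname{dom}f$ is a union of polyhedra $S_1,\dots,S_m$, and on $S_i$ the function $f$ equals a polynomial $f_i$ of degree at most two. Since we measure volumes, **every $S_i$ is assumed to have nonempty interior**. This is no restriction when $\operatorname{dom}f$ is the closure of its interior.

**Definition 2.1.** Let $q$ be a quadratic function that is bounded below on a polyhedron $T\subseteq\mathbb R^n$. The *flat cone* and the *weight* of a face $F$ of $T$ are
$$Z(F):=\{d\in\operatorname{rec}F:\langle\nabla q(y),d\rangle=0\text{ for all }y\in F\},$$
$$w(F):=\dim T+\dim F+\dim Z(F)-2n.$$
A *chain of type $(a,b)$* is a sequence of faces $F_0\supsetneq\dots\supsetneq F_b$, with $b\ge0$, all of weight $a$, such that $Z(F_0)\subseteq\dots\subseteq Z(F_b)$. Its *height* is $\inf_{F_b}q$.

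We denote by $(\alpha,\beta)$ the largest type of a chain. For $t\ge\inf_Tq$, we denote by $(\alpha_t,\beta_t)$ the largest type of a chain of height at most $t$.

If $\dim T=n$, then $w(F)=\dim Z(F)-\operatorname{codim}F$. Let $A$ be the Hessian of $q$. The definition and the identity $F=T\cap\operatorname{aff}F$ give
$$d^\top Av=0\quad\text{for all }d\in Z(F),\ v\in F-F,\tag{2.1}$$
$$Z(F)=\operatorname{rec}T\cap\operatorname{span}Z(F).\tag{2.2}$$

We use two classical results.

**Fact 2.2** (Eaves [4]). A quadratic function is bounded below on a nonempty polyhedron if and only if it is bounded below on every half-line in that polyhedron.

**Fact 2.3** (Hoffman [6]). Let $\ell$ be affine and nonnegative on a polyhedron $S$, and suppose $T=\{y\in S:\ell(y)=0\}$ is nonempty. Then $\operatorname{dist}(y,T)\le C\ell(y)$ for all $y\in S$.

### 2.3 Three basic examples

In each example $f=q-\frac12|\cdot|^2$ on the nonnegative orthant, $\bar r=1$, and $\delta=r-1$. The statements follow from Corollary 3.4 and Theorem 4.6.

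**Example 2.4.** Let $q=y_1y_2$ on $\mathbb R^2_+$. Then $e_1f(0)=0$, $e^\tau_1f(0)=-\infty$, and $\operatorname{vol}P^\varepsilon_rf(0)\asymp|\log\delta|$.

**Example 2.5.** Let $q=y_1y_2+y_1y_3+y_2y_3$ on $\mathbb R^3_+$. Then $e_1f(0)$ and $e^\tau_1f(0)$ are both finite. The set $P^\varepsilon_1f(0)$ is unbounded and has finite volume.

**Example 2.6.** Let $q=y_1y_2-y_1$ on $\mathbb R^2_+$. Then $e_1f(0)=-\infty$, and $\operatorname{vol}P^\varepsilon_rf(0)\asymp\delta^{1/2}$ tends to zero.

## 3 Quadratic Functions on Polyhedral Domains

### 3.1 Sets defined by a graph

We begin with a model case. Let $\Gamma$ be a graph without loops on $\{1,\dots,n\}$, and let $B$ be a set of vertices. Call a set $I$ of vertices *free* if it contains no edge and misses $B$. The empty set is free. Let $N(I)$ be the set of neighbors of $I$, and define
$$\Omega(\rho):=\{\xi\in[0,\rho]^n:\ \xi_j\le1\text{ for }j\in B,\ \ \xi_i\xi_j\le1\text{ for every edge }ij\}.$$
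The next lemma is a volume counterpart of the half-integrality of fractional vertex packings [12].

**Lemma 3.1.** *Let $a$ be the maximum of $|I|-|N(I)|$ over free sets. Let $b$ be the largest integer for which there are free sets $I_0\subsetneq\dots\subsetneq I_b$ that all attain this maximum. Then $\operatorname{vol}\Omega(\rho)\asymp\Lambda_{a,b}(\rho)$ for $\rho\ge e$.*

**Proof:** For $\xi\in\Omega(\rho)$, the set $\{i:\xi_i>1\}$ is free. Fix a free set with an ordering $i_1,\dots,i_k$. Consider the part of $\Omega(\rho)$ on which $\xi_{i_1}>\dots>\xi_{i_k}>1$ and all other coordinates are at most $1$. These parts partition $\Omega(\rho)$ up to a null set. The part with $k=0$ has volume $1$.

For $k\ge1$, put $J_l=\{i_1,\dots,i_l\}$ and $a_l=|J_l|-|N(J_l)|$, with $J_0=\emptyset$. The only further restrictions on the other coordinates are $\xi_j\le1/\xi_{i_l}$ for $j\in N(J_l)\setminus N(J_{l-1})$. Integrate those coordinates out and substitute $\xi_{i_l}=\exp(s_l+\dots+s_k)$. The volume of the part becomes
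$$\int\exp(a_0s_0+\dots+a_ks_k)\,ds_1\cdots ds_k,$$
taken over the simplex $s\ge0$, $s_0+\dots+s_k=\log\rho$.

Suppose $a^*=\max_la_l$ is attained $b^*+1$ times, and eliminate one variable that attains it. The integrand is then $\rho^{a^*}\prod_le^{-(a^*-a_l)s_l}$. The region of integration lies between the cubes $[0,\frac1k\log\rho]^k$ and $[0,\log\rho]^k$. Hence the volume is $\asymp\Lambda_{a^*,b^*}(\rho)$.

Every increasing sequence of free sets is a subsequence of some $(J_l)$. Therefore the largest pair $(a^*,b^*)$ is $(a,b)$. ∎

### 3.2 Simplicial covers

To reach the model case, we need coordinates in which a quadratic form has no negative coefficients. Such coordinates are the basis of the copositivity test of Bundfuss and Dür [2]. Choosing one vector for each face, as we do, is close in spirit to Dickinson's certificate [3].

**Lemma 3.2.** *Let $S$ be a polyhedron with nonempty interior, and let $A$ be copositive on $R=\operatorname{rec}S$.*

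a) *There is a finite set $E\subseteq R$ such that every element of $R$ is a nonnegative combination of vectors $d_i\in E$ satisfying $d_i^\top Ad_j\ge0$ for all $i,j$.*

b) *The set $\{d\in R:d^\top Ad=0\}$ is a finite union of polyhedral cones.*

c) *Up to a null set, $S$ is a finite union of subsets*
$$\Sigma=\operatorname{conv}\{p_0,\dots,p_k\}+\operatorname{cone}\{d_{k+1},\dots,d_n\},$$
*where $p_1-p_0,\dots,p_k-p_0,d_{k+1},\dots,d_n$ is a basis and $d_i^\top Ad_j\ge0$ for all $i,j$.*

**Proof:** a) Write $R=M\mathbb R^s_+$ and $A'=M^\top AM$. For nonempty $J\subseteq\{1,\dots,s\}$, let $\Delta_J$ be the unit simplex of vectors supported in $J$. Let $v_J$ minimize $v^\top A'v$ over $\Delta_J$. First-order optimality gives
$$v_J^\top A'v\ge v_J^\top A'v_J\ge0\quad\text{for all }v\in\Delta_J.$$
In particular, $v_J^\top A'v_{J'}\ge0$ whenever $J'\subseteq J$.

Given $u\ge0$ with support $J\neq\emptyset$, subtract the largest multiple of $v_J$ that leaves a nonnegative vector. The support shrinks strictly. Repeating this writes $u$ as a nonnegative combination of vectors $v_J$ with nested index sets. Take $E$ to be the set of all $Mv_J$.

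b) A positive combination as in a) is a zero of the form exactly when all the products $d_i^\top Ad_j$ vanish. So the set in question is the union of the cones generated by such subsets of $E$.

c) Write $S=\operatorname{conv}Y+R$ with $Y$ finite. For $y\in S$, the vector $(y,1)$ is a nonnegative combination of vectors $(p,1)$ with $p\in Y$ and vectors $(d_i,0)$ as in a). By Carathéodory's theorem, a linearly independent subfamily suffices. There are finitely many subfamilies, and those with fewer than $n+1$ members account for a null set. ∎

### 3.3 General polyhedral domains

For $q$ and $T$ as in Definition 2.1, let $\operatorname{vol}_T$ be Lebesgue measure on $\operatorname{aff}T$, and set
$$V(t,\rho):=\rho^{-2(n-\dim T)}\operatorname{vol}_T\{y\in T:q(y)\le t,\ |y|\le\rho\}.$$
The prefactor equals $1$ when $T$ has nonempty interior. Its purpose appears in Lemma 4.5. From now on, $L:=1+|t|$.

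**Theorem 3.3.** *Let $q$ be a quadratic function that is bounded below on a polyhedron $T$.*

a) *If some chain of type $(a,b)$ has height less than $t$, then $V(t,\rho)\gtrsim\Lambda_{a,b}(\rho)$ for large $\rho$.*

b) *For fixed $t\ge\inf_Tq$, we have $V(t,\rho)\lesssim\Lambda_{\alpha_t,\beta_t}(\rho)$ for $\rho\ge e$.*

c) *There is $C$ such that $V(t,\rho)\le CL^n\Lambda_{\alpha,\beta}(\rho)$ for all $t\in\mathbb R$ and $\rho\ge e$.*

**Proof:** Replacing $\mathbb R^n$ by $\operatorname{aff}T$ removes the prefactor and adds $2(n-\dim T)$ to every weight. So we may assume $\dim T=n$. Let $A$ be the Hessian of $q$.

a) Let $F_0,\dots,F_b$ be the chain, and choose $p\in F_b$ with $q(p)<t$. Build a basis $v_1,\dots,v_n$ by successively extending a maximal independent subset through the nested sets
$$Z(F_0)\subseteq\dots\subseteq Z(F_b)\subseteq F_b-p\subseteq\dots\subseteq F_0-p\subseteq T-p.$$
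Put $I_l=\{1,\dots,\dim Z(F_l)\}$, and let $B$ be the complement of $I_b$. For $\eta>0$, set
$$u=p+\eta\sum_{j\in B}\xi_jv_j,\qquad y=u+\eta\sum_{i\in I_b}\xi_iv_i.$$
By (2.1) and the definition of $Z(F_b)$,
$$q(y)=q(u)+\eta^2\sum_{i\in I_b,\ j\in B}(v_i^\top Av_j)\,\xi_i\xi_j.$$
Let $\Gamma$ consist of the pairs $ij$ with a nonzero coefficient in this sum. If $\eta$ is small and $\rho$ is large, every $\xi\in\Omega(\rho)$ yields a point $y\in T$ with $q(y)\le t$ and $|y|\le\rho$.

The sets $I_l$ are free. They increase strictly, because the weights of the $F_l$ are equal and their dimensions decrease. By (2.1), every neighbor $j$ of $I_l$ satisfies $j>\dim F_l$. Thus $|I_l|-|N(I_l)|\ge a$ for every $l$. The pair provided by Lemma 3.1 is therefore at least $(a,b)$.

b) *Step 1: coordinates.* Since $q$ is bounded below, $A$ is copositive on $\operatorname{rec}T$. It suffices to consider one set $\Sigma$ from Lemma 3.2 c). Write its points as
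$$y=\sum_{j\le k}\xi_jp_j+\sum_{j>k}\xi_jd_j,\qquad\xi\ge0,\quad\xi_0+\dots+\xi_k=1.$$
Let $U=\{i>k:d_i^\top Ad_i=0\}$ and $u=y-\sum_{i\in U}\xi_id_i\in\Sigma$. For $i\in U$, the function $q$ is affine and bounded below along every half-line of $T$ with direction $d_i$. Hence
$$\langle\nabla q,d_i\rangle\ge0\quad\text{on }T.\tag{3.1}$$

For $i\in U$, put $c_{ij}=\langle\nabla q(p_j),d_i\rangle$ if $j\le k$, and $c_{ij}=d_i^\top Ad_j$ if $j>k$. All these numbers are nonnegative. Let $\Gamma$ be the graph on $\{0,\dots,n\}$ whose edges are the pairs with $c_{ij}>0$. It has no loops, and on $\Sigma$ we have
$$\langle\nabla q(y),d_i\rangle=\sum_jc_{ij}\xi_j\quad(i\in U),\qquad q(y)=q(u)+\sum_{ij\in\Gamma}c_{ij}\xi_i\xi_j.\tag{3.2}$$
Moreover, $q(u)\ge C^{-1}\sum_{j\notin U}\xi_j^2-C$. Consequently $q(y)\le t$ implies
$$q(u)\le t,\qquad\xi_j\le CL\quad(j\notin U),\qquad\xi_i\xi_j\le CL\quad(ij\in\Gamma).\tag{3.3}$$

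*Step 2: reduction to the model case.* The points $u$ with $q(u)\le t$ form a compact set. Cover it by finitely many sets of the form
$$\{u:\xi_j(u)>\tfrac12\xi_j(u^*)\text{ for all }j\in J\},$$
where $u^*$ belongs to the compact set and $J=\{j:\xi_j(u^*)>0\}$.

Fix one of these sets. Relabel the $p_j$ so that $0\in J$, and use $\xi_1,\dots,\xi_n$ as affine coordinates. Let $B$ consist of the indices $j\ge1$ that lie outside $U$ or have a neighbor in $J$. By (3.3), the coordinates indexed by $B$ are bounded. Thus the corresponding part of $\{q\le t,\ |y|\le\rho\}$ lies in a fixed dilate of $\Omega(\rho)$, formed with $B$ and with $\Gamma$ minus the vertex $0$. It remains to show that the pair $(a,b)$ of Lemma 3.1 is at most $(\alpha_t,\beta_t)$.

*Step 3: from free sets to faces.* A free set $I$ satisfies $I\subseteq U$ and $N(I)\cap J=\emptyset$. Define
$$F_I=\{y\in T:\langle\nabla q(y),d_i\rangle=0\text{ for all }i\in I\}.$$
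By (3.2), $F_I$ contains $\{y\in\Sigma:\xi_j=0\text{ for }j\in N(I)\}$. This subset has codimension $|N(I)|$, and it contains $u^*+\operatorname{cone}\{d_i:i\in I\}$. By (3.1), $F_I$ is a face of $T$. We have $d_i\in Z(F_I)$ for $i\in I$, and
$$\operatorname{codim}F_I\le|N(I)|,\qquad\dim Z(F_I)\ge|I|,\qquad\inf_{F_I}q\le t.\tag{3.4}$$
This proves $a\le\alpha_t$.

Suppose $a=\alpha_t$. For every maximizing free set $I$, the first two inequalities in (3.4) are then equalities. In particular, $\{d_i:i\in I\}$ is a basis of $\operatorname{span}Z(F_I)$. If $I\subsetneq I'$ are both maximizing, then $|N(I)|<|N(I')|$, so $F_I\supsetneq F_{I'}$. Also $Z(F_I)\subseteq Z(F_{I'})$ by (2.2). An increasing sequence of maximizing free sets thus gives a chain of the same length and of height at most $t$. Hence $b\le\beta_t$.

c) In Step 2, cover $\Sigma$ instead by the sets $\{\xi_j\ge1/(n+1)\}$ for $j\le k$, taking $u^*=p_j$ and $J=\{j\}$. This cover does not depend on $t$. By (3.3), each part lies in the dilate $CL\cdot\Omega(\rho)$. Step 3, with heights ignored, gives $(a,b)\le(\alpha,\beta)$. ∎

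We pass from volumes to integrals by the identity
$$\int e^{-h/\tau}\,dy=\frac1\tau\int_{\mathbb R}\operatorname{vol}\{h\le t\}\,e^{-t/\tau}\,dt.\tag{3.5}$$

**Corollary 3.4.** *Let $q$ be any quadratic function on a polyhedron $S$ with nonempty interior, and let $\tau>0$. The following are equivalent.*

a) *The function $e^{-q/\tau}$ is integrable on $S$.*

b) *Every sublevel set of $q$ in $S$ has finite volume.*

c) *The function $q$ is bounded below on $S$, and*
$$\dim Z(F)<\operatorname{codim}F\quad\text{for every face }F\text{ with }Z(F)\ne\{0\}.\tag{3.6}$$

**Proof:** Clearly a) implies b).

Suppose $q$ is unbounded below. Fact 2.2 gives $p\in S$ and $d\in\operatorname{rec}S$ such that either $d^\top Ad<0$, or $d^\top Ad=0$ and $\langle\nabla q(p),d\rangle<0$. The same holds for all $p$ in some small ball inside $S$. Then $q$ is bounded above on the sum of this ball and $\mathbb R_+d$, so b) fails.

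Now suppose $q$ is bounded below. If (3.6) holds, then $w(S)=0$ and every proper face has negative weight. Hence $(\alpha,\beta)=(0,0)$, and a) follows from Theorem 3.3 c) and (3.5).

If (3.6) fails at $F$, then either $\alpha>0$, or $Z(S)=\{0\}$ and $S\supsetneq F$ is a chain of type $(0,1)$. In both cases b) fails by Theorem 3.3 a). ∎

## 4 PLQ Functions

For $r>\bar r$, the function $f+\frac r2|\cdot-x|^2$ is at least $C^{-1}|\cdot|^2-C$, so $e^\tau_rf(x)$ is finite. For $r<\bar r$, Corollary 3.4 gives $e^\tau_rf\equiv-\infty$. The two envelopes therefore have the same threshold.

### 4.1 Above the threshold

Fix $x$ and $r>\bar r$. For a face $F$ of a piece $S_i$, define
$$X(F):=\{y\in F\cap P^0_rf(x):\nabla f_i(y)+r(y-x)\perp F-F\}.$$
The stationary points of a quadratic on $\operatorname{aff}F$ form an affine set on which the quadratic is constant. Hence $X(F)$ is empty or a polytope. It is nonempty when $F$ is the smallest face containing a given proximal point.

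Let $(\mu,k)$ be the largest pair for which some piece has faces $F_0\supsetneq\dots\supsetneq F_k$ with
$$\emptyset\ne X(F_0)\subseteq\dots\subseteq X(F_k),\qquad\dim F_l+\dim X(F_l)=\mu\quad\text{for all }l.$$

**Theorem 4.1.** *As $\varepsilon\downarrow0$ and $\tau\downarrow0$, respectively,*
$$\operatorname{vol}P^\varepsilon_rf(x)\asymp\varepsilon^{n-\mu/2}|\log\varepsilon|^k,$$
$$e^\tau_rf(x)=e_rf(x)+\Big(n-\frac\mu2\Big)\tau\log\frac1\tau-k\tau\log\log\frac1\tau+O(\tau).$$

**Proof:** Pieces that contain no proximal point contribute nothing for small $\varepsilon$. Intersect the other pieces with a cube whose interior contains $P^1_rf(x)$. This does not change $(\mu,k)$. It now suffices to estimate
$$v(\varepsilon)=\operatorname{vol}\{y\in S:q(y)\le\varepsilon\}$$
for one quadratic $q$ with minimum $0$ on one full-dimensional polytope $S$.

Consider the following cone in $\mathbb R^{2n+1}$ and quadratic form on it:
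$$T=\{s(y,y',1):s\ge0,\ y\in S,\ y'\in[0,1]^n\},\qquad Q(s(y,y',1))=s^2q(y).$$
The nonzero faces of $T$ are the cones over $F\times G$, where $F$ is a face of $S$ and $G$ is a face of $[0,1]^n$.

By symmetry of the Hessian, a vector $d$ of such a face lies in its flat cone exactly when $\nabla Q(d)$ is orthogonal to the face. For $d=(y,y',1)$, this says that $q(y)=0$ and $\nabla q(y)\perp F-F$. So the flat cone is the cone over $X(F)\times G$. If $X(F)\ne\emptyset$, the weight is
$$\dim F+\dim X(F)+1-2(n-\dim G).$$
All other faces have weight at most $0$. Thus the largest type is $(\mu+1,k)$, and all heights are $0$.

Since $s$ is comparable to the norm on $T$, Theorem 3.3 with $t=1$ gives
$$M(\rho):=\int_0^\rho s^{2n}v(s^{-2})\,ds\asymp\Lambda_{\mu+1,k}(\rho).$$
For a large fixed $\lambda$, we have $M(\lambda\rho)\ge2M(\rho)$ for all large $\rho$. By monotonicity of $v$,
$$\frac{\rho^{2n+1}}{2n+1}v(\rho^{-2})\le M(\rho)\le M(\lambda\rho)-M(\rho)\le(\lambda\rho)^{2n+1}v(\rho^{-2}).$$
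This proves the first formula.

By (3.5),
$$\exp\Big(\frac{e_rf(x)-e_r^\tau f(x)}\tau\Big)=\int_0^\infty\operatorname{vol}P^{\tau s}_rf(x)\,e^{-s}\,ds.$$
The first formula and the bound $\operatorname{vol}P^\varepsilon_rf(x)\le C(1+\varepsilon)^{n/2}$ show that this integral is $\asymp\tau^{n-\mu/2}|\log\tau|^k$. Taking logarithms completes the proof. ∎

Every quadratic program on a full-dimensional polytope is a proximal subproblem of this kind. Theorem 4.1 therefore covers all such programs, including those with non-isolated minimizers or without strict complementarity.

### 4.2 At the threshold

Write $S_i=\operatorname{conv}Y_i+R_i$, where $Y_i$ is finite and $R_i=\operatorname{rec}S_i$. Let
$$q_{i,x}:=f_i+\frac{\bar r}2|\cdot-x|^2.$$
Its Hessian $A_i$ does not depend on $x$. Since $e_rf$ is finite for every $r>\bar r$, the matrix $A_i$ is copositive on $R_i$. By Lemma 3.2 b), the set
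$$K_i:=\{d\in R_i:d^\top A_id=0\}$$
is a finite union of polyhedral cones. Each $d\in K_i$ minimizes the form over $R_i$, so $v^\top A_id\ge0$ for all $v\in R_i$. Therefore
$$\sigma_{i,x}(d):=\inf_{y\in S_i}\langle\nabla q_{i,x}(y),d\rangle=\min_{p\in Y_i}\langle\nabla q_{i,x}(p),d\rangle\qquad(d\in K_i).\tag{4.1}$$
By Fact 2.2,
$$x\in\operatorname{dom}e_{\bar r}f\iff\sigma_{i,x}\ge0\text{ on }K_i\text{ for every }i.\tag{4.2}$$

The polyhedrality of $\operatorname{dom}e_{\bar r}f$ in the next theorem is a routine consequence of (4.2). The new information concerns the soft envelope.

**Theorem 4.2.** *Suppose $\bar r>0$. Let $D=\operatorname{dom}e_{\bar r}f$ and $D'=\operatorname{dom}e^\tau_{\bar r}f$.*

a) *A point $x$ lies in $D'$ if and only if $x\in D$ and every $q_{i,x}$ satisfies (3.6) on $S_i$. In particular, $D'$ does not depend on $\tau$.*

b) *There are $s\ge1$, nonzero vectors $d_1,\dots,d_s$, numbers $h_1,\dots,h_s$ and a set $J\subseteq\{1,\dots,s\}$ such that*
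$$D=\{x:\langle d_j,x\rangle\le h_j\text{ for all }j\},\qquad D'=\{x\in D:\langle d_j,x\rangle<h_j\text{ for all }j\in J\}.$$
*If $n\le2$, then $D'=\operatorname{int}D$.*

c) *Conversely, if $n\ge3$, every pair of sets of this form arises from a finite-valued PLQ function with threshold $1$. If $n\le2$, every such pair with $J=\{1,\dots,s\}$ arises.*

**Proof:** a) Apply Corollary 3.4 to each piece.

b) By (4.1) and (4.2), $D$ is described by the inequalities
$$\bar r\langle d,x\rangle\le\langle\nabla q_{i,0}(p),d\rangle,\qquad p\in Y_i,\tag{4.3}$$
where $d$ runs over finitely many nonzero generators of the cones that make up $K_i$. There is at least one such inequality. Otherwise, for small $\eta>0$, the form of each $A_i-\eta\,\mathrm{Id}$ would be positive on $R_i\setminus\{0\}$, and $e_{\bar r-\eta}f$ would be finite.

Let $x\in D\setminus D'$. Then (3.6) fails for $q_{i,x}$ at some face $F$ of some $S_i$. Let $Z$ be the flat cone of $F$. For $d\in Z$, $y\in F$ and $x'\in D$, condition (4.2) gives
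$$0\le\langle\nabla q_{i,x'}(y),d\rangle=-\bar r\langle d,x'-x\rangle.$$
Choose a nonzero $d^*\in\operatorname{ri}Z$. Then $\langle d^*,x'\rangle\le\langle d^*,x\rangle$ for all $x'\in D$. If equality holds, then $x'-x\perp Z$. In that case the flat cone of $F$ for $q_{i,x'}$ contains $Z$, and so $x'\notin D'$.

Thus $D\setminus D'$ is a union of faces of $D$, each cut out by a valid inequality with a nonzero normal. Append one such inequality to (4.3) for each of these finitely many faces, and let $J$ index the appended inequalities.

Finally, let $n\le2$ and let $x\in D$ be a boundary point. Some inequality in (4.3) is tight at $x$. For its vector $d$, the face $F=\{y\in S_i:\langle\nabla q_{i,x}(y),d\rangle=0\}$ satisfies $d\in Z(F)$. Hence $\dim Z(F)\ge1\ge\operatorname{codim}F$, and $x\notin D'$.

c) Scale the $d_j$ to unit length. Among inequalities with the same normal, keep only the strongest. Choose a polytope inscribed in the unit sphere, with $0$ in its interior and with every $d_j$ as a vertex. Subdivide its boundary barycentrically. The cones over the resulting simplices cover $\mathbb R^n$, and each contains at most one $d_j$.

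Every $y$ has a unique expansion $y=\sum_v\xi_v(y)v$ over the vertices of the subdivision, with nonnegative coefficients supported on one simplex. The functions $\xi_v$ are continuous and piecewise linear. Let $\omega$ be the sum of the $\xi_v$ over all vertices other than the $d_j$, and define
$$f=\omega^2+\omega\sum_{j\notin J}\xi_{d_j}+\sum_jh_j\xi_{d_j}-\frac12|\cdot|^2.$$
The function $f+\frac12|\cdot|^2$ is at least $-C|\cdot|$ and is linear along $\mathbb R_+d_1$. Hence $\bar r=1$.

On a maximal cone that contains no $d_j$, the function $f+\frac12|\cdot-x|^2$ grows quadratically. On a maximal cone that contains $d_j$, it equals
$$\omega^2+O(1+\omega)+\xi_{d_j}\big(h_j-\langle d_j,x\rangle+\chi_j\omega\big),$$
where $\chi_j=0$ for $j\in J$ and $\chi_j=1$ otherwise. Here $\omega$ is the sum of the other $n-1$ coordinates of the cone.

This expression is bounded below exactly when $\langle d_j,x\rangle\le h_j$. If the inequality is strict, the integral over the cone converges. If it is tight and $j\in J$, the integral in $\xi_{d_j}$ diverges. If it is tight and $j\notin J$, the integral over the cone is at most
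$$C\int_0^\infty\omega^{n-3}e^{-(\omega^2-C\omega)/\tau}\,d\omega,$$
which is finite for $n\ge3$. ∎

### 4.3 Approaching the threshold

We now allow any $\bar r\ge0$ and any prox-center $x$. After a translation we take $x=0$, and we drop $x$ from the notation $q_{i,x}$ and $\sigma_{i,x}$. Put $\delta=r-\bar r>0$.

If $x\notin\operatorname{dom}e_{\bar r}f$, the approximate proximal points escape to a distance of order $1/\delta$. The next definition records where they go.

**Definition 4.3.** Let
$$-\kappa:=\min_i\ \min_{d\in K_i}\Big\{\sigma_i(d)+\frac12|d|^2\Big\}.$$
The *active set* $\mathcal A$ consists of the pairs $(i,d)$ that attain this minimum. The *reduced problem* of an active pair is the quadratic $g_{i,d}:=q_i+\langle d,\cdot\rangle$ on the polyhedron
$$T_{i,d}:=\{y\in S_i+\mathbb Rd:\langle\nabla q_i(y),d\rangle=\sigma_i(d)\}.$$

By (4.1) and Lemma 3.2 b), this minimization splits into finitely many strongly convex quadratic programs over polyhedral cones. So $\mathcal A$ is finite and nonempty. Minimality along the ray through $d$ shows that every active pair satisfies
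$$\sigma_i(d)=-|d|^2,\qquad\kappa=\tfrac12|d|^2.$$
By (4.2), $\kappa=0$ exactly when $x\in\operatorname{dom}e_{\bar r}f$. In that case the reduced problems are simply the functions $q_i$ on the pieces $S_i$.

When one active pair is fixed, we omit the subscripts.

**Lemma 4.4.** *Every reduced problem is bounded below.*

**Proof:** Let $F=S\cap T$. Since $d^\top Ad=0$, we have $T=F+\mathbb Rd$. On $T$, the derivative of $g$ along $d$ is $\sigma(d)+|d|^2=0$. So it suffices to bound $g$ below on $F$.

Let $p\in F$ and $v\in\operatorname{rec}F$. Then $v^\top Av\ge0$. Also $v^\top Ad=0$, because $\langle\nabla q,d\rangle$ is constant on $F$. If $v^\top Av=0$, then $d+sv\in K$ for all $s\ge0$, and so
$$\langle\nabla q(p),d+sv\rangle+\tfrac12|d+sv|^2\ge-\kappa,$$
with equality at $s=0$. Differentiating at $s=0$ gives $\langle\nabla g(p),v\rangle\ge0$. Now apply Fact 2.2. ∎

Let $\gamma$ be the least infimum of a reduced problem. Let $V_{i,d}$ be the function $V$ of Section 3.3 for $g_{i,d}$ on $T_{i,d}$, and define
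$$W(t,\delta):=\Big\{y:f(y)+\frac r2|y|^2\le-\frac\kappa\delta+t\Big\}.$$

**Lemma 4.5.** *Recall that $L=1+|t|$.*

a) *For $(i,d)\in\mathcal A$ and fixed $t'<t$, there is $\eta>0$ such that $\operatorname{vol}W(t,\delta)\gtrsim V_{i,d}(t',\eta\delta^{-1/2})$ for small $\delta$.*

b) *For all $t$ and all $\delta\le1$, we have $\operatorname{vol}W(t,\delta)\le C(L/\delta)^n$.*

c) *There are $C$ and $\delta_0>0$ such that, whenever $\delta<\delta_0$ and $L\le\delta^{-1/4}$,*
$$\operatorname{vol}W(t,\delta)\lesssim L^{2n}\sum_{(i,d)\in\mathcal A}V_{i,d}\big(t+C\delta^{1/8},\,C\sqrt{L/\delta}\big),$$
*with an implied constant independent of $t$ and $\delta$.*

**Proof:** For an active pair, put $\hat S=S+\mathbb Rd$, $\nu=\operatorname{codim}T$ and $\ell=\langle\nabla q,d\rangle-\sigma(d)$. Then $\ell\ge0$ on $\hat S$, and its zero set there is $T$. For $y=z+d/\delta$, direct expansion gives
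$$q(y)+\frac\delta2|y|^2+\frac\kappa\delta=\frac{\ell(z)}\delta+g(z)+\frac\delta2|z|^2.\tag{4.4}$$
We also use that, for $\theta\in[0,1]$ and $u$ in a bounded set,
$$g\big((1-\theta)z'+\theta u\big)=(1-\theta)^2g(z')+O\big(\theta(1+|z'|)\big).\tag{4.5}$$

a) Choose a $\nu$-dimensional ball $\mathbb B\subseteq\hat S$ whose directions are orthogonal to $\operatorname{aff}T$. If $\nu=0$, it is a point. Put $\theta=\eta\delta$ and consider the points
$$z=(1-\theta)z'+\theta u,\qquad u\in\mathbb B,\quad z'\in T,\quad g(z')\le t',\quad|z'|\le\eta\delta^{-1/2}.$$
They lie in $\hat S$ and satisfy $\ell(z)=\theta\ell(u)$. By (4.5), the right side of (4.4) is at most $t'+C\eta+o(1)$. This is less than $t$ when $\eta$ and $\delta$ are small.

Next, $z+d/\delta\in S$ for small $\delta$. Indeed, the constraints of $S$ whose normals are orthogonal to $d$ hold on all of $\hat S$. The other constraints gain slack of order $1/\delta$ from $d/\delta$, whereas $|z|=O(\delta^{-1/2})$.

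So all the points $z+d/\delta$ lie in $W(t,\delta)$. Their volume is $\asymp\delta^\nu$ times the measure of the set of admissible $z'$, which proves a).

b) Write a point $y\in W(t,\delta)\cap S_i$ as $p+v/\delta$, with $p\in\operatorname{conv}Y_i$ and $v\in R_i$. Then
$$\delta q_i(p)+\langle\nabla q_i(p),v\rangle+\frac{v^\top A_iv}{2\delta}+\frac12|v+\delta p|^2\le-\kappa+\delta t.\tag{4.6}$$
Since $v^\top A_iv\ge0$, we obtain $|v|^2\le C(1+\delta|t|)$. Hence $|y|\le CL/\delta$.

c) *Step 1: localization.* If $L\le\delta^{-1/4}$, then (4.6) shows that $v$ is bounded and $v^\top A_iv=O(\delta)$. As $\delta\to0$, every cluster point $d$ of such vectors $v$ therefore lies in $K_i$ and satisfies $\sigma_i(d)+\frac12|d|^2\le-\kappa$. That is, $(i,d)\in\mathcal A$.

It follows that, for any fixed $\eta>0$ and all small $\delta$, every $y\in W(t,\delta)\cap S_i$ has the form $z+d/\delta$ with $(i,d)\in\mathcal A$, $z\in\hat S$ and $|z|\le\eta/\delta$. We estimate the volume of these $z$ for one active pair.

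*Step 2: projection onto $T$.* Let $z'$ be the point of $T$ nearest to $z$. By Fact 2.3, $|z-z'|\le C\ell(z)$. If $\eta$ and $\delta$ are small, then
$$|g(z)-g(z')|\le C(1+|z|)\,\ell(z)\le\frac{\ell(z)}{2\delta}.$$
Now (4.4) gives
$$g(z')+\frac{\ell(z)}{2\delta}+\frac\delta2|z|^2\le t.$$
Since $g(z')\ge\gamma$, we conclude that
$$\gamma\le g(z')\le t,\qquad|z-z'|\le CL\delta,\qquad|z|,|z'|\le C\sqrt{L/\delta}.$$

*Step 3: volume.* Let $\pi$ be the orthogonal projection onto $\operatorname{aff}T$, and fix $z_0\in\operatorname{ri}T$. Put $\theta=C_1L\delta$, which is at most $\frac12$ for small $\delta$. If the constant $C_1$ is large, the point
$$u=z_0+\frac{1-\theta}\theta(\pi z-z')$$
lies in a fixed bounded neighborhood of $z_0$ in $T$. Thus
$$z'':=(1-\theta)\pi z+\theta z_0=(1-\theta)z'+\theta u\in T.$$
We have $|z''|\le\rho:=C\sqrt{L/\delta}$. By (4.5),
$$g(z'')\le t+C\theta\big(L+\sqrt{L/\delta}\big)\le t+C\delta^{1/8}.$$

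The map $\pi z\mapsto z''$ is a homothety of ratio at least $\frac12$, and $|z-\pi z|\le CL\delta$. By Fubini's theorem, the volume in question is at most
$$C(L\delta)^\nu\rho^{2\nu}\,V(t+C\delta^{1/8},\rho).$$
Finally, $(L\delta)^\nu\rho^{2\nu}\le CL^{2n}$. ∎

We can now state the main result. In it, $(\alpha,\beta)$ and $(\alpha_t,\beta_t)$ are the largest types, as in Definition 2.1, among the chains of all the reduced problems at $x$.

**Theorem 4.6.** *Let $f$ be a PLQ function whose pieces have nonempty interior, and let $x\in\mathbb R^n$. As $\delta=r-\bar r\downarrow0$, the following hold.*

a) *$e_rf(x)=-\kappa/\delta+\gamma+o(1)$.*

b) *Let $\varepsilon>0$, and suppose $t=\gamma+\varepsilon$ is not one of the finitely many heights of chains. Then*
$$\operatorname{vol}P^\varepsilon_rf(x)\asymp\delta^{-\alpha_t/2}|\log\delta|^{\beta_t}.$$

c) *For every $\tau>0$,*
$$e^\tau_rf(x)=-\frac\kappa\delta-\frac{\tau\alpha}2\log\frac1\delta-\tau\beta\log\log\frac1\delta+O(1).$$

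*Moreover, $\alpha+2\beta\le n$, and $\alpha\ge0$ if $x\in\operatorname{dom}e_{\bar r}f$.*

**Proof:** a) If $t>\gamma$, then $W(t,\delta)$ has positive volume for small $\delta$, by Lemma 4.5 a). If $t<\gamma$, it has volume zero for small $\delta$, by Lemma 4.5 c). Since the pieces have nonempty interior, volume zero forces $e_rf(x)\ge-\kappa/\delta+t$.

b) Choose $\eta>0$ so that $[t-2\eta,t+2\eta]$ contains no height. By a), for small $\delta$,
$$W(t-\eta,\delta)\subseteq P^\varepsilon_rf(x)\subseteq W(t+\eta,\delta).$$
Lemma 4.5 a) and Theorem 3.3 a), at level $t-2\eta$, give the lower bound. Lemma 4.5 c) and Theorem 3.3 b), at level $t+2\eta$, give the upper bound.

c) Put $\Lambda=\Lambda_{\alpha,\beta}(\delta^{-1/2})$. By a) and (3.5), it suffices to prove that
$$\int_{\gamma-1}^\infty\operatorname{vol}W(t,\delta)\,e^{-t/\tau}\,dt\asymp\Lambda.$$
For a fixed $t$ above all heights, Lemma 4.5 a) and Theorem 3.3 a) give $\operatorname{vol}W(t,\delta)\gtrsim\Lambda$. Monotonicity in $t$ then gives the lower bound.

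For the upper bound, it is enough to show that $\operatorname{vol}W(t,\delta)\le CL^C\Lambda$ uniformly in $t$. If $L\le\delta^{-1/4}$, this follows from Lemma 4.5 c) and Theorem 3.3 c). If $L>\delta^{-1/4}$, then Lemma 4.5 b) gives $\operatorname{vol}W(t,\delta)\le CL^{9n}\delta^n$, and $\delta^n\lesssim\Lambda$ because $\alpha\ge-2n$.

Finally, the last face $F$ of a chain of type $(\alpha,\beta)$ satisfies $\dim Z(F)\le\dim F\le n-\beta$. Hence $\alpha\le n-2\beta$. If $x\in\operatorname{dom}e_{\bar r}f$, then $\alpha\ge w(S_1)\ge0$. ∎

## 5 Examples

The first example shows that (3.6) contains a strict form of Hall's marriage condition.

**Example 5.1.** For a graph $\Gamma$ without loops on $\{1,\dots,n\}$, define
$$f(y)=\sum_{ij\in\Gamma}|y_iy_j|+\sum_i|y_i|-\frac12|y|^2.$$
Then $\bar r=1$ and $\operatorname{dom}e_1f=[-1,1]^n$. A point $x$ of this cube lies in $\operatorname{dom}e^\tau_1f$ if and only if $|N(I)|>|I|$ for every nonempty independent set $I\subseteq\{i:|x_i|=1\}$.

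**Details:** On the orthant with signs $s_i$, put $\xi_i=s_iy_i$. Up to a constant, the subproblem at $r=1$ is
$$\sum_{ij\in\Gamma}\xi_i\xi_j+\sum_i(1-s_ix_i)\xi_i.$$
This is bounded below on every orthant exactly when $x\in[-1,1]^n$.

For such $x$, consider the face $\{\xi_j=0\text{ for }j\in J\}$. Its flat cone is generated by the coordinate directions $i\notin J$ with $s_ix_i=1$ and $N(\{i\})\subseteq J$. These indices form an independent set, so (3.6) becomes the stated condition.

For a triangle, $\operatorname{dom}e^\tau_1f$ is the whole cube. For the path with edges $12$ and $23$, it is $(-1,1)\times[-1,1]\times(-1,1)$. ∎

Next, the restrictions on the exponents at points of $\operatorname{dom}e_{\bar r}f$ are the only ones.

**Example 5.2.** Let $a,b\ge0$ be integers with $a+2b\le n$. On $\mathbb R^n_+$, define
$$f(y)=\sum_{j=1}^by_{2j-1}y_{2j}+\sum_{j>a+2b}y_j-\frac12|y|^2.$$
Then $\bar r=1$, $e_1f(0)=0$, and $(\alpha,\beta)=(a,b)$ at $x=0$.

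**Details:** For $y_1y_2$ on the quadrant, the largest type is $(0,1)$, attained by the quadrant followed by an axis. The integral that defines $e^\tau_{1+\delta}f(0)$ is therefore a product of $b$ factors of order $|\log\delta|$, of $a$ factors of order $\delta^{-1/2}$, and of factors of order $1$. ∎

The flat cones need not be spanned by coordinate directions.

**Example 5.3.** Let $H$ be the Horn matrix, with $H_{ii}=H_{i,i\pm2}=1$ and $H_{i,i\pm1}=-1$, where indices are taken modulo $5$. Let $f(y)=\frac12y^\top Hy-\frac12|y|^2$ on $\mathbb R^5_+$. Then $\operatorname{vol}P^\varepsilon_{1+\delta}f(0)\asymp|\log\delta|^2$ for every $\varepsilon>0$.

**Details:** The Horn matrix is copositive on $\mathbb R^5_+$. With $\mathbf e_i$ the standard basis, the vectors $u_i=\mathbf e_i+\mathbf e_{i+1}$ satisfy $Hu_i=2\mathbf e_{i+3}$. So $\bar r=1$ and $H$ is invertible. By (2.1), $\dim Z(F)\le\operatorname{codim}F$ for every face. Hence $\alpha=0$ and $\beta\le2$.

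The orthant and its faces $\{y_4=0\}$ and $\{y_4=y_5=0\}$ have flat cones $\{0\}$, $\operatorname{cone}\{u_1\}$ and $\operatorname{cone}\{u_1,u_2\}$. They form a chain of type $(0,2)$. All heights are $0$. ∎

Finally, the exceptional tolerances in Theorem 4.6 b) cannot be dropped.

**Example 5.4.** Let $f(y)=\min\{|y|,1\}-\frac12y^2$ on $\mathbb R$. Then $\operatorname{vol}P^\varepsilon_{1+\delta}f(0)$ is of order $1$ for $0<\varepsilon\le1$, and of order $\delta^{-1/2}$ for $\varepsilon>1$.

**Details:** The set in question is $\{y:\min\{|y|,1\}+\frac\delta2y^2\le\varepsilon\}$, from which both orders follow. Here $\gamma=0$, and the piece $[1,\infty)$ is a chain of type $(1,0)$ and height $1$. So the formula of Theorem 4.6 b) would fail at $\varepsilon=1$. ∎

## 6 Conclusion

For a PLQ function, the flat cones determine the order of the volume of the approximate proximal sets near the threshold. They also determine the blow-up rate of the soft Moreau envelope and its domain at the threshold. Some questions remain.

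i) The estimates give orders of growth. Can the leading constants be expressed as sums over the chains of largest type?

ii) Which pairs $(\alpha,\beta)$ with $\alpha<0$ occur in dimension $n$?

iii) Theorems 4.1 and 4.6 treat the limits $\tau\downarrow0$ and $r\downarrow\bar r$ separately. Is there one estimate that is uniform in both?
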